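# Periodicity, Drift, and Exact Invariants in the Discrete Zero Dynamics of Devil-Stick Propeller Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete zero dynamics of a devil-stick struck at equal increments $\Delta$ of its orientation is studied, for a constraint offset of $\pm\pi/2$. For $\Delta=2\pi/N$, Khandelwal and Mukherjee proved that solutions obeying a lower bound on speed are periodic if the initial orientation satisfies $\sin N\theta_1=0$. Under the same bound, this condition is shown to be necessary as well, for every $N\ge3$. Every other solution either accelerates without limit or eventually violates the bound, according to an explicit sign. For $\Delta=2\pi p/q$ in lowest terms, the condition $\sin q\theta_1=0$ is sufficient under the bound and necessary at high speed, where the exact order of the drift is found. An example with $p/q=2/11$ shows that necessity can fail at lower speeds. When $\Delta/2\pi$ is a Brjuno number, an exact analytic invariant is shown to exist at high speed.

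## Nomenclature

| Symbol | Meaning |
|---|---|
| $g$ | gravitational acceleration, (m/s²) |
| $R,\ \phi$ | radius (m) and angular offset (rad) of the constraint |
| $\theta_k,\ \omega_k$ | orientation (rad) and angular velocity (rad/s) just before impulse $k$ |
| $\Delta$ | rotation between impulses, $0<\Delta<\pi$, written $\Delta\theta^*$ in [1], (rad) |
| $\beta,\ \gamma,\ \sigma_n,\ \lambda$ | $\Delta/2,\ \cos\beta,\ \sin n\beta,\ e^{\mathrm i\Delta}$ |

## I. Introduction

A devil-stick can be kept rotating in a vertical plane by a sequence of impulses. Khandelwal and Mukherjee [1] designed such motions by requiring the center-of-mass to lie on a circle whenever an impulse is applied. Once this discrete virtual holonomic constraint is enforced, the motion is governed by a two-dimensional map, the discrete zero dynamics (DZD). This paper asks which solutions of the DZD are periodic, and what happens to the others.

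Propeller motion under continuous normal forcing was treated in [2]. There the zero dynamics has an integral of motion, and for $\phi=\pm\pi/2$ it is a pendulum equation. Discrete constraints have also been used to obtain 2-periodic planar juggling [3].

The closest results are [1, Theorem 1] and its earlier form [4, Theorem 3.4]. They give a sufficient condition for periodicity when $\phi=\pm\pi/2$ and $\Delta=2\pi/N$. The converse and the case of other rational steps are examined there only by simulation, and the existence of an exact invariant is posed in [1] as an open problem.

The difficulty in the converse is that the drift is very small. Each step changes $\omega^2$ by an amount of order one, but the net change over $N$ steps is of order $\omega^{2-2N}$. We express the net change through a divided difference of $1/\omega$ and prove that this divided difference is positive.

With $\phi=\pm\pi/2$ unless stated otherwise, the paper contributes the following:

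- For $\Delta=2\pi/N$, the converse of the periodicity theorem under its original speed bound, together with the direction and outcome of the drift (Theorem 1).
- For every rational step, a condition for periodicity that is sufficient under the speed bound and necessary at high speed, with the exact order of the drift (Theorem 2).
- Attracting periodic solutions that [1] expected not to exist: one at low speed for $\Delta=4\pi/11$, and others for rational steps with $\phi$ slightly above $\pm\pi/2$ (Proposition 1 and Corollary 2).
- An exact analytic invariant at high speed for almost every $\Delta$, and a proof that invariants of this kind require an arithmetic restriction on $\Delta$ (Theorem 3).

Section II recalls the model. Sections III, IV and V treat integer, rational and irrational submultiples of $2\pi$, and Section VI concludes. The Appendix lists the bounds used for $\Delta=4\pi/11$.

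## II. Discrete Zero Dynamics

### A. System Description

The constraint places the center-of-mass at $R(\cos(\theta_k-\phi),\sin(\theta_k-\phi))$ at impulse $k$. The DZD derived in [1] consists of $\theta_{k+1}=\theta_k+\Delta$ and

$$
\sin(\phi-\beta)\,\omega_{k+1}-\sin(\phi+\beta)\,\omega_k=-\frac{g\Delta^2\sin\theta_k}{4R\sin\beta}\left[\frac1{\omega_k}+\frac1{\omega_{k+1}}\right]. \tag{1}
$$

For $\phi=\mp\pi/2$, this becomes

$$
\omega_{k+1}-\omega_k=P\sin\theta_k\left[\frac1{\omega_k}+\frac1{\omega_{k+1}}\right],\qquad P=\pm\frac{g\Delta^2}{2R\sin\Delta}. \tag{2}
$$

**Definition 1.** A solution of (2) on a finite or infinite interval of indices is *admissible* if all its terms satisfy $\omega_k\ge\sqrt{|P|}$.

Assumption 1 of [1] is the slightly stronger bound $\min_k\omega_k^2>|P|$. Under that bound, [1, Theorem 1] gives period $N$ when $\Delta=2\pi/N$ and $\theta_k \bmod 2\pi\in\{0,\Delta/2\}$ for some $k$. For this step size, the condition on $\theta_k$ is equivalent to $\sin N\theta_1=0$.

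Dividing $\omega$ by $\sqrt{|P|}$, and adding $\pi$ to $\theta$ if $P<0$, reduces (2) to the case $P=1$. **All lemmas and proofs concerning (2) use this normalization.** With $a_k\triangleq\sin\theta_k$, the recurrence reads

$$
\omega_{k+1}-\frac{a_k}{\omega_{k+1}}=\omega_k+\frac{a_k}{\omega_k}. \tag{3}
$$

Both sides are nonnegative when $\omega_k,\omega_{k+1}\ge1$. In that range, with $X_k\triangleq\omega_k^2$, (3) is therefore equivalent to

$$
X_{k+1}+\frac{a_k^2}{X_{k+1}}=X_k+\frac{a_k^2}{X_k}+4a_k. \tag{4}
$$

An admissible value of $\omega_{k+1}$ is the larger root of (3), which is also the root used in [1]:

$$
\omega_{k+1}=\omega_k\,r(a_k/\omega_k^2),\qquad r(s)\triangleq\tfrac12\left(1+s+\sqrt{1+6s+s^2}\right). \tag{5}
$$

The Taylor coefficients of $r$ are rational, and $r(s)^2=1+4s+4s^3+O(s^4)$.

### B. Comparison and Symmetry

The functions $\omega\pm a_k/\omega$ are strictly increasing and unbounded on $[1,\infty)$, with positive derivative on $(1,\infty)$. This gives a *comparison principle*. If one term of an admissible solution is increased, there is a unique admissible solution on the same indices through the new value. All its terms are strictly larger, and they depend analytically on that value.

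Whenever we write $\Delta=2\pi p/q$, the integers $p,q$ are coprime and positive. Since $\Delta<\pi$, we have $q\ge3$.

**Lemma 1.** *Let $\Delta=2\pi p/q$ and let $\omega_1,\dots,\omega_{q+1}$ be admissible. The solution extends admissibly to all $k\ge1$ if $\omega_{q+1}\ge\omega_1$, and to all $k\le q+1$ if $\omega_{q+1}\le\omega_1$. Along any admissible solution, the sign of $\omega_{k+q}-\omega_k$ is independent of $k$.*

*Proof.* The sequence $a_k$ has period $q$. If $\omega_{q+1}\ge\omega_1$, comparison supplies the next $q$ terms and gives $\omega_{2q+1}\ge\omega_{q+1}$, so the construction can be repeated. The backward extension is obtained in the same way. Finally, $(\omega_k,\omega_{k+1})$ and $(\omega_{k+q},\omega_{k+q+1})$ satisfy the same strictly increasing relation (3), which preserves the sign. ∎

In particular, an admissible solution is periodic exactly when $\omega_{q+1}=\omega_1$.

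The next proof is the standard reflection argument for reversible maps [5]. The same symmetry underlies the proofs for $p=1$ in [1], [4].

**Lemma 2.** *In the setting of Lemma 1, $\sin q\theta_1=0$ implies $\omega_{q+1}=\omega_1$.*

*Proof.* Extend the solution to a half-line of indices by Lemma 1. Since $2\theta_1\in(2\pi/q)\mathbb Z$, there is a residue class of integers $m$ modulo $q$ for which $2\theta_1+(m-2)\Delta\in2\pi\mathbb Z$. For such $m$ we have $a_{m-k}=-a_k$, so $k\mapsto\omega_{m+1-k}$ also solves (3).

Choose $m$ so that every integer within $2q$ of $m/2$ lies in the half-line. If $m$ is odd, the original and reflected solutions agree at $k=(m+1)/2$. If $m$ is even, then $a_{m/2}=0$, so they agree at $k=m/2$. By uniqueness, they agree wherever both are defined. The same applies to $m+q$. For $k=\lceil m/2\rceil$ we obtain $\omega_k=\omega_{m+1-k}=\omega_{k+q}$, and Lemma 1 completes the proof. ∎

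## III. Integer Submultiples of $2\pi$

### A. Divided Differences

In Sections III-A and III-B, let $\Delta=2\pi/N$ with $N\ge3$, let $\sin N\theta_1\ne0$, and let $\omega_1,\dots,\omega_{N+1}$ be admissible. Then $\gamma>0$, $\sigma_0=\sigma_N=0$, and $\sigma_n>0$ for $0<n<N$. Define

$$
\psi_k\triangleq\theta_k-\beta,\qquad x_k\triangleq\cos\psi_k\quad(1\le k\le N),\qquad y_k\triangleq\cos\theta_k\quad(0\le k\le N).
$$

Any $N$ consecutive nodes of either kind are distinct. Indeed, a coincidence would make the sum of the two angles a multiple of $2\pi$, which forces $\sin N\theta_1=0$.

For values $w_k$ attached to the nodes $x_k$, the divided differences are

$$
w[i,i]=w_i,\qquad w[i,j]=\frac{w[i+1,j]-w[i,j-1]}{x_j-x_i}.
$$

For values $f_k$ attached to the nodes $y_k$, we write $f\langle i,j\rangle$. Both kinds obey the Leibniz rule [6]:

$$
(w\tilde w)[i,j]=\sum_{k=i}^{j}w[i,k]\,\tilde w[k,j]. \tag{6}
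$$

For $1\le i\le j\le N$, we always write $n=j-i$ and $\mu=(\psi_i+\psi_j)/2$. Then

$$
x_j-x_i=-2\sigma_n\sin\mu,\qquad y_j-y_{i-1}=-2\sigma_{n+1}\sin\mu. \tag{7}
$$

The two sets of nodes are linked by the Askey–Wilson operator [7],

$$
(Df)_k\triangleq\frac{f_k-f_{k-1}}{y_k-y_{k-1}}=-\frac{f_k-f_{k-1}}{2\sigma_1\sin\psi_k},
$$

whose value is attached to $x_k$. We need two elementary properties of this operator.

**Lemma 3.** *For any values $f_0,\dots,f_N$,*

$$
\sigma_1(Df)[i,j]=\sigma_{n+1}\,f\langle i-1,j\rangle\qquad(n\le N-2), \tag{8}
$$

$$
\sigma_1(Df)[1,N]=\frac{2^{N-2}}{N\sin N\theta_1}\,(f_N-f_0). \tag{9}
$$

*Proof.* For $n=0$, (8) is the definition of $D$. If it holds at order $n-1$, then

$$
\sigma_1(x_j-x_i)(Df)[i,j]=\sigma_n\big(f\langle i,j\rangle-f\langle i-1,j-1\rangle\big)=\sigma_n(y_j-y_{i-1})f\langle i-1,j\rangle,
$$

and (7) gives (8).

The $x_k$ are the roots of the monic polynomial $2^{1-N}(T_N(x)-\cos N\psi_1)$, where $T_N$ is the Chebyshev polynomial. Its derivative at $x_k$ is $-2^{1-N}N\sin N\theta_1/\sin\psi_k$. Hence

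$$
w[1,N]=\sum_{k=1}^N\frac{w_k}{\prod_{l\ne k}(x_k-x_l)}=-\frac{2^{N-1}}{N\sin N\theta_1}\sum_{k=1}^Nw_k\sin\psi_k .
$$

For $w=Df$, the sum telescopes and gives (9). ∎

### B. Positivity

Attach $\omega_k$ and $v_k\triangleq1/\omega_k$ to $x_k$, and put $V_{ij}\triangleq v[i,j]$. Attach to $y_k$ the value

$$
u_k\triangleq\omega_{k+1}-a_kv_{k+1}\ge0,\qquad 0\le k\le N.
$$

By (3), we also have $u_k=\omega_k+a_kv_k$ for $1\le k\le N$.

**Lemma 4.** *The change over one rotation satisfies*

$$
u_N-u_0=-2^{2-N}N\gamma\,V_{1N}\sin N\theta_1. \tag{10}
$$

*Moreover, for $1\le i<j\le N$,*

$$
(u_{i-1}+u_j)V_{ij}=2\sigma_1\,(xv^2)[i,j]+\gamma\sigma_{n+1}\sum_{k=i}^{j-1}\frac{V_{ik}V_{k+1,j}}{\sigma_{k-i+1}\,\sigma_{j-k}}, \tag{11}
$$

$$
\omega[i,j]=\sigma_{n-1}V_{ij}\cos\mu-\frac{\cos((n-1)\beta)}{2\sigma_n}\,(V_{i+1,j}+V_{i,j-1}). \tag{12}
$$

*Proof.* We have $a_k+a_{k-1}=2\gamma\sin\psi_k$ and $a_k-a_{k-1}=2\sigma_1x_k$. Therefore

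$$
u_k-u_{k-1}=2\gamma v_k\sin\psi_k,\qquad u_k+u_{k-1}=2\omega_k+2\sigma_1x_kv_k,
$$

which gives

$$
\sigma_1Du=-\gamma v,\qquad \sigma_1D(u^2)=-2\gamma\,(1+\sigma_1xv^2). \tag{13}
$$

Equation (10) follows from (9) with $f=u$.

For $n\le N-2$, (8) and (13) give

$$
u\langle i-1,j\rangle=-\frac{\gamma V_{ij}}{\sigma_{n+1}}\quad(n\ge0),\qquad (u^2)\langle i-1,j\rangle=-\frac{2\gamma\sigma_1(xv^2)[i,j]}{\sigma_{n+1}}\quad(n\ge1).
$$

Substituting these into the Leibniz rule

$$
(u^2)\langle i-1,j\rangle=(u_{i-1}+u_j)\,u\langle i-1,j\rangle+\sum_{k=i}^{j-1}u\langle i-1,k\rangle\,u\langle k,j\rangle
$$

yields (11). For $n=N-1$, (9) gives $(D(u^2))[1,N]=(u_0+u_N)(Du)[1,N]$. By (13) this is again (11), because $\sigma_N=0$.

For $n=1$, (12) is (2) divided by $x_{i+1}-x_i=-2\sigma_1\sin\theta_i$. For $n\ge2$, put $A=V_{i+1,j}$ and $B=V_{i,j-1}$. By (7),

$$
V_{i+2,j}-V_{i,j-2}=-2\sigma_{n-1}\big[A\sin(\mu+\beta)+B\sin(\mu-\beta)\big].
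$$

Using (12) at order $n-1$, we find

$$
\begin{aligned}
\omega[i+1,j]-\omega[i,j-1]
&=\sigma_{n-2}\big[A\cos(\mu+\beta)-B\cos(\mu-\beta)\big]\\
&\quad+\cos((n-2)\beta)\big[A\sin(\mu+\beta)+B\sin(\mu-\beta)\big]\\
&=(A-B)\,\sigma_{n-1}\cos\mu+(A+B)\cos((n-1)\beta)\sin\mu .
\end{aligned}
$$

Division by $x_j-x_i=-2\sigma_n\sin\mu$ gives (12). ∎

By (10), the direction of the drift depends on the sign of $V_{1N}$. Identity (11) propagates positivity when an end node is nonnegative, and (12) does so when all the nodes are negative.

**Lemma 5.** *Suppose also that $x_1\ge0$, and let $\Omega=\max_{1\le k\le N}\omega_k$. Then*

$$
V_{ij}\ge b_n\triangleq(\sigma_1/2)^n\,\Omega^{-2n-1}>0,\qquad 1\le i\le j\le N .
$$

*Proof.* The claim is clear for $n=0$. Let $n\ge1$, and assume it for all lower orders.

*Case 1: $x_i\ge0$ or $x_j\ge0$.* By (6),

$$
(xv^2)[i,j]=x_i\,(v^2)[i,j]+(v^2)[i+1,j]=x_j\,(v^2)[i,j]+(v^2)[i,j-1].
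$$

By (6) and the induction hypothesis, both $(v^2)[i+1,j]$ and $(v^2)[i,j-1]$ are at least $b_{n-1}/\Omega$, and $(v^2)[i,j]\ge(v_i+v_j)V_{ij}$.

The number $\xi=\max\{0,\min(x_i,x_j)\}$ lies between $x_i$ and $x_j$. A convex combination of the two expressions above therefore gives

$$
(xv^2)[i,j]\ge\xi\,(v_i+v_j)V_{ij}+b_{n-1}/\Omega .
$$

The last term of (11) involves only lower orders, so it is nonnegative. Hence

$$
c\,V_{ij}\ge\frac{2\sigma_1b_{n-1}}{\Omega},\qquad c\triangleq u_{i-1}+u_j-2\sigma_1\xi\,(v_i+v_j)\le4\Omega. \tag{14}
$$

If $\xi=0$, then $c\ge0$. Otherwise $\xi\le x_i$ and $\xi\le x_j$, and the identity $2\sigma_1x_k=a_k-a_{k-1}$ gives

$$
c\ge(\omega_i-a_iv_i)+(\omega_j+a_{j-1}v_j)\ge0
$$

by admissibility. Since $cV_{ij}>0$, it follows that $c>0$, and (14) gives $V_{ij}\ge b_n$.

*Case 2: $x_i<0$ and $x_j<0$.* We may take $\psi_1\in[-\pi/2,\pi/2]$. Since $\psi_N<\psi_1+2\pi$, we then have $\pi/2<\psi_i<\psi_j<3\pi/2$. For every $k$ with $i<k\le j$, it follows that $\cos((\psi_i+\psi_k)/2)<0$ and $(k-i)\beta<\pi/2$.

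Consequently, (12) and the induction hypothesis give $\omega[i,k]<0$ for $i<k<j$. Applying (6) to $\omega v=1$, we obtain

$$
\omega_iV_{ij}+v_j\,\omega[i,j]=-\sum_{i<k<j}\omega[i,k]\,V_{kj}\ge0 .
$$

Now substitute (12). Since $n\beta<\pi/2$ implies $\cos((n-1)\beta)\ge\sigma_1$, we get

$$
(\omega_i+\sigma_{n-1}v_j\cos\mu)\,V_{ij}\ge\frac{\sigma_1b_{n-1}}{\Omega}.
$$

The coefficient on the left lies in $[0,\Omega]$ by admissibility. It must therefore be positive, and $V_{ij}\ge b_n$. ∎

### C. Nature of Solutions

**Theorem 1.** *Let $\Delta=2\pi/N$ with $N\ge3$, let $\theta_1$ be arbitrary, and let $\omega_1,\dots,\omega_{N+1}$ be an admissible solution of (2). Then*

$$
\operatorname{sgn}(\omega_{N+1}-\omega_1)=-\operatorname{sgn}\big(P^N\sin N\theta_1\big). \tag{15}
$$

*Consequently:*

*(a) The solution is periodic if and only if $\sin N\theta_1=0$.*

*(b) If $P^N\sin N\theta_1<0$, it remains admissible for all $k\ge1$, and $\omega_k\to\infty$.*

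*(c) If $P^N\sin N\theta_1>0$, it can be continued forward admissibly for only finitely many steps.*

*Proof.* If $\sin N\theta_1=0$, (15) is Lemma 2. Otherwise, extend the solution to a half-line by Lemma 1. Moving the starting index along this half-line changes neither side of (15). Since $\Delta<\pi$, we may thus assume $x_1\ge0$.

Lemma 5 and (10) show that $u_N-u_0$ has the sign of $-\sin N\theta_1$. The numbers $u_N$ and $u_0$ are the values of the strictly increasing function $\omega-a_0/\omega$ at $\omega_{N+1}$ and $\omega_1$. This proves (15) and (a).

In case (b), Lemma 1 gives the forward extension. Suppose that (b) or (c) fails. The solution then exists for all $k\ge1$, each sequence $j\mapsto\omega_{k+jN}$ is monotone, and at least one of these sequences is bounded. By (3), all of them are bounded. Their limits form an admissible solution of period $N$ with $\sin N\theta_1\neq0$, contrary to (15). ∎

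**Corollary 1.** *Let $\Delta=2\pi/N$. Every periodic solution of (2) with $\min_k\omega_k>\sqrt{|P|}$ is unstable in the $(\theta,\omega)$ plane: arbitrarily small changes of $\theta_1$ produce solutions with $\omega_k\to\infty$.*

*Proof.* By the implicit function theorem, the first $N$ steps remain admissible after a small change of $\theta_1$. The function $\sin N\theta$ changes sign at $\theta_1$, so Theorem 1(b) applies on one side. ∎

*Remark 1.* The stability argument in [1, Corollary 1] perturbs $\omega$ with $\theta$ held fixed. Corollary 1 shows that this stability does not survive a constant bias in the angles at which the impulses are applied.

## IV. Rational Submultiples of $2\pi$

### A. Drift at High Speed

Let $\Delta=2\pi p/q$ and $t=\omega_1^{-2}$. By (5), $\omega_{q+1}^2/\omega_1^2$ is a holomorphic function of $(a_1t,\dots,a_qt)$ near the origin. Thus

$$
\frac{\omega_{q+1}^2}{\omega_1^2}-1=\sum_{n\ge1}H_n(a_1,\dots,a_q)\,t^n, \tag{16}
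$$

where $H_n$ is a homogeneous polynomial of degree $n$. Its coefficients are rational and do not depend on $p$. Define

$$
C_{p/q}\triangleq(2\mathrm i)^{1-q}H_q(1,\lambda,\dots,\lambda^{q-1}),\qquad \kappa\triangleq C_{p/q}\,P^q\sin q\theta_1. \tag{17}
$$

The proof below counts harmonics, as in Arnold's treatment of resonance zones [8]. That count only bounds the drift from above. The nonvanishing of $C_{p/q}$ comes from Lemma 5 and Galois conjugation.

**Theorem 2.** *Consider (2) with $\Delta=2\pi p/q$.*

*(a) If $\sin q\theta_1=0$, every admissible solution $\omega_1,\dots,\omega_{q+1}$ continues with period $q$. For any other fixed $\theta_1$, there are at most finitely many admissible periodic solutions.*

*(b) The constant $C_{p/q}$ is real and nonzero. As $\omega_1\to\infty$, uniformly in $\theta_1$,*

$$
\omega_{q+1}^2-\omega_1^2=\frac{P^q\sin q\theta_1}{\omega_1^{2q-2}}\left[C_{p/q}+O\!\left(\frac{|P|}{\omega_1^2}\right)\right]. \tag{18}
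$$

*(c) There is a constant $M=M(p,q)$ such that an admissible solution with $\omega_1^2\ge M|P|$ is periodic if and only if $\sin q\theta_1=0$. If $\omega_1^2\ge M|P|$ and $\kappa>0$, then $\omega_k\sim(\kappa k)^{1/(2q)}$ as $k\to\infty$.*

*Proof.* We begin with (b). The coefficient of $t^n$ in (16) is a real trigonometric polynomial in $\theta_1$ of degree at most $n$. By Lemma 2, it vanishes at the $2q$ zeros of $\sin q\theta_1$ in $[0,2\pi)$. It is therefore zero for $n<q$, and a real multiple of $\sin q\theta_1$ for $n=q$. Comparing coefficients of $e^{\mathrm iq\theta_1}$ identifies the multiple as $C_{p/q}$.

The function (16) is holomorphic for small $|t|$ and for $\theta_1$ in a strip about the real axis. It vanishes at the zeros of $\sin q\theta_1$, which are simple. Its quotient by $t^q\sin q\theta_1$ is thus holomorphic and periodic in $\theta_1$, and equals $C_{p/q}+O(t)$ uniformly for real $\theta_1$. This is (18).

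Now take $p=1$, and fix $\theta_1$ with $\sin q\theta_1\ne0$ and $x_1\ge0$. As $\omega_1\to\infty$, we have $\Omega/\omega_1\to1$. Equation (10) and Lemma 5 give

$$
2\,|\omega_{q+1}-\omega_1|\ge|u_q-u_0|\ge c\,\omega_1^{1-2q}
$$

for some constant $c>0$. Comparison with (18) shows that $C_{1/q}\ne0$.

Hence the rational polynomial $H_q(1,z,\dots,z^{q-1})$ does not vanish at $z=e^{2\pi\mathrm i/q}$. The $q$-th cyclotomic polynomial is irreducible over $\mathbb Q$, so $H_q(1,z,\dots,z^{q-1})$ vanishes at no primitive $q$-th root of unity. Thus $C_{p/q}\ne0$ for every $p$ coprime to $q$.

For (c), choose $M$ so that the first $q$ steps are admissible and the error term in (18) is at most $|C_{p/q}|/2$. The criterion for periodicity follows. If $\kappa>0$, repeated use of (18) shows that $\omega_{1+jq}$ increases to infinity, and that

$$
\omega_{1+(j+1)q}^{2q}-\omega_{1+jq}^{2q}\to q\kappa .
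$$

Since $\omega_{k+1}/\omega_k\to1$, it follows that $\omega_k^{2q}/k\to\kappa$.

The first assertion of (a) is Lemma 2. For the second, comparison shows that the values of $\omega_1$ permitting $q$ admissible steps form a half-line. In its interior, $\omega_{q+1}-\omega_1$ is analytic, and by (b) it is not identically zero. Its zero set thus contains no interval. This set is semialgebraic by (3) and the Tarski–Seidenberg theorem, so it is finite. ∎

*Remark 2.* For even $p$, the condition proposed in [1], that $\theta_k\bmod2\pi\in\{0,\Delta/2\}$ for some $k$, covers only even multiples of $\pi/q$. By Theorem 2(a), the odd multiples give a second family of periodic solutions.

*Remark 3.* The expansion of $r^2$ gives $C_{1/3}=-3$. For $g/R=9.81$ and $(\theta_1,\omega_1)=(0.1,30)$, the leading term of (18) predicts that $\omega$ changes over 1200 steps by $+0.37\%$ if $P<0$ and by $-0.37\%$ if $P>0$. The simulations in [4, Tables 1 and 3] report $+0.40\%$ and $-0.35\%$.

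### B. Attracting Periodic Solutions

We call a periodic solution *attracting* if it is asymptotically stable under changes of $\omega_1$ with $\theta_1$ fixed.

Both results below use the following observation. Let $\Pi$ be continuous and increasing on $[A,B]$ and analytic on $(A,B)$, with $\Pi(A)>A$ and $\Pi(B)<B$. Then $\Pi$ has finitely many fixed points. At one of them $\Pi(X)-X$ changes from positive to negative, and that fixed point is asymptotically stable.

The first result shows that the high-speed hypothesis in Theorem 2(c) cannot, in general, be replaced by the speed bound of [1].

**Proposition 1.** *Let $P>0$, $\Delta=4\pi/11$ and $\theta_1=5\pi/22$, so that $\sin11\theta_1=1$. Then (2) has an attracting solution of period $11$ with $\min_k\omega_k^2>P$.*

*Proof.* Put $J_k(X)=X+a_k^2/X$, which is increasing for $X\ge1$. The Appendix gives numbers $1\le L_k<U_k$ such that

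$$
J_k(L_{k+1})<J_k(L_k)+4a_k,\qquad J_k(U_{k+1})>J_k(U_k)+4a_k \tag{19}
$$

for $k=1,\dots,11$. By (4), step $k$ maps $[L_k,U_k]$ into $(L_{k+1},U_{k+1})$. The map $X_1\mapsto X_{12}$ therefore sends $[1,\,1.3]$ into $(1.0002,\,1.299933)$. The observation gives an attracting periodic solution, and all its terms satisfy $X_k>1$. ∎

The second result contradicts the expectation in [1, Remark 7] that periodic solutions require $\phi=\pm\pi/2$.

**Corollary 2.** *Let $\Delta=2\pi p/q$ and $\phi_0=\pm\pi/2$, and choose $\theta_1$ so that $\kappa>0$ for the corresponding $P$. For every sufficiently small $\varepsilon>0$, the DZD (1) with $\phi=\phi_0+\varepsilon$ has an attracting solution of period $q$ with initial orientation $\theta_1$.*

*Proof.* Equation (1) can be written as

$$
\omega_{k+1}-\frac{P_\varepsilon\sin\theta_k}{\omega_{k+1}}=\nu\,\omega_k+\frac{P_\varepsilon\sin\theta_k}{\omega_k},\qquad \nu=\frac{\cos(\beta+\varepsilon)}{\cos(\beta-\varepsilon)},
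$$

where $P_\varepsilon\to P$ as $\varepsilon\to0$. Take the larger root at each step. For a sufficiently large $A$ and all small $\varepsilon\ge0$, the $q$-step map $\Pi_\varepsilon$ is analytic and increasing on $[A,\infty)$, and continuous in $\varepsilon$.

By (18), we may choose $A$ so that $\Pi_0(A)>A$. This inequality persists for small $\varepsilon>0$. On the other hand, $\Pi_\varepsilon(\omega)/\omega\to\nu^q<1$ as $\omega\to\infty$. The observation now applies. ∎

## V. Irrational Submultiples of $2\pi$

### A. Linearization at Infinite Speed

Let $\Delta/2\pi$ be irrational. In the coordinates $z_\pm=\omega^{-2}e^{\pm\mathrm i(\theta-\beta)}$, the map (5) becomes

$$
T(z)=\frac{\Lambda z}{r(s(z))^2},\qquad \Lambda=\operatorname{diag}(\lambda,\lambda^{-1}),\qquad s(z)=\frac{e^{\mathrm i\beta}z_+-e^{-\mathrm i\beta}z_-}{2\mathrm i}. \tag{20}
$$

This map is holomorphic near the origin of $\mathbb C^2$, which represents infinite speed.

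**Lemma 6.** *The map $T$ is formally conjugate to $\Lambda$.*

*Proof.* Let $\mathcal C_n$ be the span of the functions $\cos m\psi$ with $0\le m\le n$ and $m\equiv n \pmod 2$. Then $\mathcal C_i\,\mathcal C_j\subset\mathcal C_{i+j}$. We construct a formal series $W(\psi)=1+\sum_{n\ge1}W_n(\psi)\epsilon^n$, with $W_n\in\mathcal C_n$, such that

$$
W(\theta+\beta)-W(\theta-\beta)=\epsilon\sin\theta\left[\frac1{W(\theta+\beta)}+\frac1{W(\theta-\beta)}\right]. \tag{21}
$$

Suppose that $W_1,\dots,W_{n-1}$ are known. The coefficient of $\epsilon^n$ on the right is $\sin\theta$ times an element of $\mathcal C_{n-1}$. It is therefore a combination of the functions $\sin m\theta$ with $1\le m\le n$ and $m\equiv n\pmod2$. Since

$$
\cos m(\theta+\beta)-\cos m(\theta-\beta)=-2\sigma_m\sin m\theta
$$

and $\sigma_m\ne0$, we can solve for $W_n\in\mathcal C_n$.

Each $W_n(\psi)\epsilon^n$ is a homogeneous polynomial of degree $n$ in $\zeta_\pm=\epsilon e^{\pm\mathrm i\psi}$. We may thus regard $W$ as a formal series in $\zeta$, and put $\Gamma(\zeta)=\zeta/W(\zeta)^2$. By (21) with $\theta=\psi+\beta$, the ratio $\rho=W(\Lambda\zeta)/W(\zeta)$ satisfies

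$$
\rho-1=s(\Gamma(\zeta))\,(1+1/\rho).
$$

The only solution with constant term $1$ is $\rho=r(s(\Gamma(\zeta)))$. Hence $T\circ\Gamma=\Gamma\circ\Lambda$. ∎

For convergence we use a theorem of Rüssmann [9], in the form proved by Raissy [10, Theorem 1.5].

> Let a germ of biholomorphism of $(\mathbb C^d,0)$ have linear part $\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Let $\delta(m)$ be the least nonzero value of $|\lambda_1^{Q_1}\cdots\lambda_d^{Q_d}-\lambda_j|$ over all $j$ and all $Q\in\mathbb N^d$ with $2\le|Q|\le m$. If the germ is formally linearizable and $\sum_{n\ge0}2^{-n}\log(1/\delta(2^{n+1}))<\infty$, then it is holomorphically linearizable.

For (20), the nonzero divisors have the form $|\lambda^l-1|$ with $1\le l\le m+1$. The arithmetic hypothesis therefore holds if $\Delta/2\pi$ is a *Brjuno number*, that is, if

$$
\sum_{n\ge0}2^{-n}\log\frac1{\min_{1\le l\le2^n}|\lambda^l-1|}<\infty .
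$$

Almost every real number is a Brjuno number. So is every quadratic irrational, including the value $\sqrt2/5$ simulated in [1].

### B. Exact Invariant

The approximate invariant of [1], [4] can be written as

$$
\bar E=\tfrac12\omega^2+\frac{P}{\sin\beta}\cos(\theta-\beta).
$$

**Definition 2.** A *regular invariant* is a $C^1$ function $E(\theta,\omega)$, $2\pi$-periodic in $\theta$, with the following properties for all sufficiently large $\omega$. It is unchanged by an admissible step of (2), $\partial E/\partial\theta$ is bounded, and $\partial E/\partial(\omega^2)$ is bounded below by a positive constant.

The two bounds on derivatives are also satisfied by $\bar E$ and by the energy of a pendulum.

**Theorem 3.** *(a) If $\Delta/2\pi$ is a Brjuno number, then (2) has a real-analytic regular invariant*

$$
E=\bar E+O(\omega^{-4}).
$$

*Every solution with sufficiently large $\omega_1$ is bounded and quasi-periodic: $\omega_k=w(\theta_k)$ for some analytic $2\pi$-periodic function $w$.*

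*(b) The set of $\Delta\in(0,\pi)$ for which a regular invariant exists is meagre, and it contains no rational multiple of $2\pi$.*

*Proof.* (a) Lemma 6 and the quoted theorem give a holomorphic map $G=(G_+,G_-)$, tangent to the identity, with $G\circ T=\Lambda G$. The product $G_+G_-=z_+z_-+O(|z|^3)$ is invariant under $T$.

Substitute $z_\pm=te^{\pm\mathrm i(\theta-\beta)}$ with $t=\omega^{-2}$. Then $\operatorname{Re}(G_+G_-)=t^2(1+O(t))$ is analytic in $(\theta,t)$ near $t=0$. We obtain the invariant

$$
F\triangleq\big(\operatorname{Re}(G_+G_-)\big)^{-1/2}=t^{-1}+e_0(\theta)+e_1(\theta)\,t+O(t^2).
$$

One step sends $t^{-1}$ to $t^{-1}+4\sin\theta+O(t^2)$. Invariance of $F$ therefore requires

$$
e_0(\theta+\Delta)-e_0(\theta)=-4\sin\theta,\qquad e_1(\theta+\Delta)=e_1(\theta).
$$

The rotation is irrational, so $e_0=2\cos(\theta-\beta)/\sin\beta+c_0$ and $e_1=c_1$ for some constants $c_0,c_1$.

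The invariant $E=\frac12(F-c_0-c_1/F)$ has the stated expansion. It is regular because $2E-t^{-1}$ is analytic at $t=0$. By the implicit function theorem, its high level sets are analytic graphs $\omega=w(\theta)$, and each of them is invariant.

(b) Write $\|\theta\|$ for the distance from $\theta$ to $2\pi\mathbb Z$, and use the variable $X=\omega^2$. For a regular invariant there is a constant $B$ such that two points of one level set with $X,X'\ge B$ satisfy $|X-X'|\le B\|\theta-\theta'\|$. By (4), one step changes $X$ by at most $5$. By induction, a solution starting high enough stays within $\pi B$ of $X_1$.

Hence $\Delta\in\mathcal A_m$ for some integer $m\ge1$. Here $\mathcal A_m$ is the set of steps for which every initial condition with $X_1\ge m$ has an infinite admissible solution satisfying

$$
|X_{k+1}-X_1|\le m\|k\Delta\|\qquad\text{for all }k\ge1. \tag{22}
$$

Each $\mathcal A_m$ is closed in $(0,\pi)$. Indeed, for a convergent sequence of such steps and a fixed initial condition, the solutions are uniformly bounded. A diagonal subsequence converges to an admissible solution satisfying (22).

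If $\Delta=2\pi p/q$, then (22) with $k=q$ contradicts Theorem 2(c). Thus $\mathcal A_m$ contains no rational multiple of $2\pi$, and is nowhere dense. The union of the $\mathcal A_m$ is therefore meagre. ∎

## VI. Conclusion

For $\phi=\pm\pi/2$ and $\Delta=2\pi/N$, the sign of $P^N\sin N\theta_1$ decides whether an admissible solution of the DZD repeats, accelerates without limit, or ceases to be admissible. For other rational steps, the corresponding criterion for periodicity holds at high speed, but isolated periodic solutions can occur at lower speeds. For Brjuno steps, fast solutions lie on the level curves of an exact invariant.

Two questions are not settled here. The threshold $M(p,q)$ has not been made explicit for $p\ge2$, and the Brjuno condition has not been shown to be necessary in Theorem 3(a). All results concern the DZD alone, so limits on the impulse and on its point of application must be checked separately in an implementation.

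## Appendix: Bounds for Proposition 1

For $\theta_1=5\pi/22$ and $\Delta=4\pi/11$, we have $a_k=\sin((8k-3)\pi/22)$. The table shows $a_k$ to ten decimals. The entries $L_k$ and $U_k$ are exact decimal numbers.

| $k$ | $a_k$ | $L_k$ | $U_k$ |
|---:|---:|---:|---:|
| 1 | 0.6548607339 | 1.0000 | 1.300000 |
| 2 | 0.9594929736 | 3.9394 | 4.145885 |
| 3 | 0.1423148383 | 7.8944 | 8.092148 |
| 4 | −0.8412535328 | 8.4638 | 8.661573 |
| 5 | −0.8412535328 | 5.0420 | 5.243293 |
| 6 | 0.1423148383 | 1.2521 | 1.559429 |
| 7 | 0.9594929736 | 1.8264 | 2.132178 |
| 8 | 0.6548607339 | 6.0153 | 6.254740 |
| 9 | −0.4154150130 | 8.6564 | 8.894533 |
| 10 | −1.0000000000 | 6.9899 | 7.228402 |
| 11 | −0.4154150130 | 2.7722 | 3.037532 |
| 12 | | 1.0002 | 1.299933 |

Direct substitution gives, for $k=1,\dots,11$,

$$
J_k(L_{k+1})-J_k(L_k)-4a_k<-2\times10^{-5},\qquad J_k(U_{k+1})-J_k(U_k)-4a_k>5\times10^{-7}.
$$

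Rounding $a_k$ changes these expressions by less than $10^{-9}$, so (19) holds for the exact values.
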